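\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}
\title{Mesh-Independent Convergence Of Non-Convex ADMM\\ For Susceptibility Artifact Correction Of EPI-MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Macdonald and Ruthotto applied the Alternating Direction Method of Multipliers (ADMM) to a non-convex registration problem from Echo Planar Imaging (EPI). They proved that its limit points are stationary if the augmentation parameter exceeds a bound of order at least $h^{-2}$, where $h$ is the voxel size. For smooth images we analyze the same iteration above a threshold that does not depend on $h$. If the Jacobian constraint is enforced by the usual barrier, of any positive weight, then all limit points are stationary for every starting guess, and $O(\epsilon^{-2})$ iterations give accuracy $\epsilon$ uniformly in $h$. For the hard constraint the same holds if the regularization is strong enough, or if the continuous problem has no stationary point with a degenerate Jacobian. In the remaining case we prove a mesh-independent bound on the stationarity error, and we show that increasing parameters remove this error. The proof combines a Lyapunov function with elliptic regularity estimates for the Lagrange multiplier.
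\end{abstract}

\noindent\textbf{Key words.} ADMM, Non-Convex Optimization, Mesh Independence, Image Registration, EPI.

\section{Introduction}
Images acquired by Echo Planar Imaging (EPI) are distorted by inhomogeneities of the magnetic field. In the model of Chang and Fitzpatrick~\cite{CF}, signal is moved along one known direction and its total mass is conserved. Two acquisitions with opposite distortions therefore lead to a registration problem for one scalar field. The model requires positive Jacobian determinants. These can be enforced by a barrier, as in~\cite{R12} and in the software PyHySCO~\cite{JR}, or approximated by a hard nonnegativity constraint.

Macdonald and Ruthotto~\cite{MR} gave a discretization in which image columns interact only through a convex quadratic $g$, and they used ADMM to split off this term. Their main convergence theorem~\cite[Sec.~4.3]{MR}, modelled on~\cite{WYZ}, concerns the hard constraint. It states that limit points exist and are stationary if $\rho>2h^{-3}\max\{L_f,L_g\}$. Here $\rho$ is the augmentation parameter, and $L_f,L_g$ are the Lipschitz constants of the gradients of the two smooth terms. For regularization weight $\alpha$,
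\[
L:=h^{-3}L_g=8\alpha h^{-2}\cos^2(\pi h/2).
\]
Since $1/\rho$ acts as a step size, the guarantee deteriorates as the mesh is refined. The experiments in~\cite{MR} nevertheless use a single empirical lower bound for $\rho$ on all meshes.

General results for non-convex ADMM, such as~\cite{LP,WYZ}, also depend on $L$. Themelis and Patrinos~\cite{TP} obtain the condition $\rho>L$ and show that it is tight when the other term is arbitrary. Mei, Ke, Lou, and Ahn~\cite{MKLA} require $\rho>\max\{\omega,\sqrt2L\}$ when that term is $\omega$-weakly convex. Bayram and Selesnick~\cite{BS} reach $\rho>\sqrt{\omega L}$, but they need a convex sum. All these bounds tend to infinity as $h\to0$. Atenas and Solodov~\cite{AS} avoid smoothness by using vanishing step sizes, and the methods in~\cite{ZL,ZYZ} modify the iteration by proximal smoothing. Mesh-uniform results for ADMM are available for convex problems; see, e.g.,~\cite{JL}.

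In this paper, we prove global convergence of the unmodified method above a threshold that is \emph{independent of $h$}. To our knowledge, no such result was known for this problem. The reason behind it is that, close to stationarity, the multiplier $\nabla g$ is far more regular than the constant $L$ indicates. We approximate the multiplier by a map whose Lipschitz constant is independent of $h$, and we use this map as the moving center of a Lyapunov function.

The construction draws on several known ideas. The Moreau envelope is used as a potential by Davis and Drusvyatskiy~\cite{DD}. The squared distance to a multiplier is classical in convex ADMM~\cite{Boyd}, and dual error bounds for non-convex problems appear in~\cite{ZL}. The regularity estimates use the methods of De Giorgi, Moser, and Stampacchia~\cite{De,KS} and of Brezis and Stampacchia~\cite{BrS}.

The result has two limitations. It assumes smoother images than~\cite{MR}. In addition, for the hard constraint and a constant mesh-independent $\rho$, exact convergence is proved only if the iterates eventually stay away from stationary points with degenerate Jacobians. No such exception occurs for the barrier.

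Section~\ref{sec:math} states the variational problem, and Section~\ref{sec:disc} its discretization. Section~\ref{sec:opt} contains the main theorem and its proof. Section~\ref{sec:sum} summarizes the results.

\section{Mathematical Formulation}\label{sec:math}
Let $\Omega=(0,1)^3$ and let $e_1$ be the direction of the distortion. We assume that the images $\CI_+,\CI_-\in C^6(\R^3)$ are nonnegative and compactly supported in $\Omega$. For $\alpha>0$ put
\[
\ell(x,t,p)=\tfrac12\big(\CI_+(x+te_1)(1+p)-\CI_-(x-te_1)(1-p)\big)^2+\tfrac\alpha2p^2 .
\]
The Jacobian determinants are $1\pm\partial_1b$. They are controlled by a convex function $\psi$ with a parameter $\beta\ge0$. For $\beta=0$, $\psi$ is the indicator function of $[-1,1]$. For $\beta>0$, it is the barrier $\psi(p)=\beta p^4/(1-p^2)$ on $(-1,1)$, with value $\infty$ elsewhere. In both cases
\begin{equation}\label{eq:psi}
\psi''(p)=\beta\big((1-p)^{-3}+(1+p)^{-3}-2\big),\qquad |p|<1 .
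\end{equation}
The problem is to minimize
\[
\CJ(b)=\int_\Omega \ell(x,b,\partial_1b)+\psi(\partial_1b)+\tfrac\alpha2\big(|\partial_2b|^2+|\partial_3b|^2\big)\,dx
\]
over $b\in H^1(\Omega)$ with $|b|\le\sqrt3$. The functional vanishes at the constants $\pm1$. It is therefore non-convex for all $\alpha$ and $\beta$ as soon as $\CI_+\ne\CI_-$.

On $\{|p|\le1\}$ the derivatives of $\ell$ up to order six are bounded, and $\ell_{pp}\ge\alpha$. By Young's inequality there is $\omega\ge1$ such that, on this set,
\begin{equation}\label{eq:garding}
\ell_{tt}s_1^2+2\ell_{tp}s_1s_2+\ell_{pp}s_2^2\ge\tfrac\alpha2s_2^2-\omega s_1^2\qquad(s_1,s_2\in\R).
\end{equation}

For $\beta=0$, a feasible $b$ is \emph{stationary} if
\[
\CJ'(b)\zeta:=\int_\Omega\ell_t\zeta+\ell_p\partial_1\zeta+\alpha(\partial_2b\,\partial_2\zeta+\partial_3b\,\partial_3\zeta)\,dx\ge0
\]
whenever $b+\zeta$ is feasible. We define the \emph{exceptional set}
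\[
\CN=\begin{cases}\emptyset&\text{if }\beta>0\text{ or }\alpha\ge\alpha_0,\\
\{b\text{ stationary}:\|\partial_1b\|_{L^\infty}=1\}&\text{otherwise.}\end{cases}
\]
The number $\alpha_0$ depends only on the images and is specified after Lemma~\ref{lem:sep}.

\section{Discretization}\label{sec:disc}
We use the face-staggered grid of~\cite{MR} with $h=1/m$. Each of the $m^2$ columns has faces $i=0,\dots,m$ and cells $i=1,\dots,m$. Unknowns live on faces, and
\[
(Ab)_i=\tfrac12(b_i+b_{i-1}),\qquad (Db)_i=(b_i-b_{i-1})/h,\qquad Ub=(Ab,Db).
\]
Cell functions are extended by zero to $i=0$ and $i=m+1$, so that $(D^\top\sigma)_i=(\sigma_i-\sigma_{i+1})/h$. Let $D_2,D_3$ be the difference quotients between neighboring columns and set $Q=\alpha(D_2^\top D_2+D_3^\top D_3)$. This operator has norm $L$, acts on face and cell functions alike, and commutes with $A$ and $D$.

Every grid point has measure $h^3$. Inner products, gradients, the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_r$, and the size $|E|$ of a set refer to this measure. We write
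\[
\|u\|_Q^2=\ip{Qu}{u},\qquad \|u\|_{H^1}^2=\|u\|^2+\|Du\|^2+\|u\|_Q^2 .
\]
Constants $C$ never depend on $h$, on the augmentation parameters, or on the starting guess.

Let $x$ denote the cell centers and let $\Sigma=\{b:\|b\|_\infty\le\sqrt3\}$. Define
\[
g(b)=\tfrac12\|b\|_Q^2,\qquad J_0(b)=h^3\sum_{\rm cells}\big(\ell(x,Ub)+\psi(Db)\big)+g(b),\qquad J=J_0+\iota_\Sigma,\qquad F=J-g .
\]
Minimizing $J$ is problem (12) of~\cite{MR} if $\beta=0$, and problem (14) if $\beta>0$. Each of these functions is a smooth function plus a convex one, and its subdifferential is understood accordingly. Thus $\xi\in\partial J_0(w)$ means that, with $p=Dw$,
\begin{equation}\label{eq:EL}
D^\top\sigma+A^\top\ell_t(x,Uw)+Qw=\xi,\qquad \sigma=\ell_p(x,Uw)+\mu,\qquad \mu\in\partial\psi(p)\ \text{in each cell}.
\end{equation}
By \eqref{eq:garding} and $\|Au\|\le\|u\|$, the function $F+\frac\omega2\|\cdot\|^2$ is convex on every mesh. Since $\ell_{pp}\ge\alpha$ and $\partial\psi$ is monotone, the values in \eqref{eq:EL} at any two cells satisfy
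\begin{equation}\label{eq:two}
\alpha|p-p'|\le|\sigma-\sigma'|+C\big(|x-x'|+|(Aw)-(Aw)'|\big).
\end{equation}

We extend grid functions and $\ell$ evenly across $x_2,x_3\in\{0,1\}$. They become periodic in $x_2,x_3$, and we normalize sums to one copy of $\Omega$. The extended $\ell$ is $C^6$ because the images vanish near $\partial\Omega$. With the periodic forward difference quotients $\Delta_2,\Delta_3$ we have $Q=\alpha(\Delta_2^\top\Delta_2+\Delta_3^\top\Delta_3)$. The symbol $\Delta$ stands for either of them.

The embeddings $H^1\subset L^6$ and $W^{1,6}\subset C^{0,1/2}$ hold for grid functions uniformly in $h$, by multilinear interpolation. We also use Stampacchia's lemma~\cite[Ch.~II, Lem.~B.1]{KS}: if $\phi\ge0$ is nonincreasing and $\nu>1/6$, then
\begin{equation}\label{eq:stamp}
(s'-s)\phi(s')^{1/6}\le B\phi(s)^\nu\ \text{ for all }s'>s\ge\lambda
\quad\Longrightarrow\quad
\phi\big(\lambda+C_\nu B\phi(\lambda)^{\nu-1/6}\big)=0 .
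\end{equation}

\section{Numerical Optimization}\label{sec:opt}
We first recall the iteration, then prove the main theorem, and finally apply it to a hierarchy of meshes.

\subsection{ADMM}
The augmented Lagrangian is $\CL_\rho(b,z,y)=F(b)+g(z)+\ip{y}{b-z}+\frac\rho2\|b-z\|^2$. From arbitrary $z^0,y^0$, ADMM computes
\begin{equation}\label{eq:admm}
\begin{gathered}
b^{k+1}=\argmin_b\CL_{\rho_k}(b,z^k,y^k),\qquad z^{k+1}=\argmin_z\CL_{\rho_k}(b^{k+1},z,y^k),\\
y^{k+1}=y^k+\rho_k(b^{k+1}-z^{k+1}).
\end{gathered}
\end{equation}
For $\beta=0$ and $\rho_k\equiv\rho$ this is the method of~\cite{MR} with the same $\rho$; their multiplier is $h^3y$. Both subproblems are strongly convex if $\rho_k>\omega$. The second one gives $y^k=Qz^k$ for $k\ge1$. A triple $(b,z,y)$ is stationary for $\CL_\rho$ exactly when $b=z$, $y=Qz$, and $0\in\partial J(z)$.

As in~\cite{DD}, we measure stationarity through the Moreau envelope
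\[
e(z)=\min_b\big\{J(b)+\omega\|b-z\|^2\big\}.
\]
Denote the minimizer by $w(z)$. Then $G(z):=\nabla e(z)=2\omega(z-w(z))$ belongs to $\partial J(w(z))$. For $u=w(z)-w(z')$, weak convexity of $F$ gives $\|u\|_Q^2+\omega\|u\|^2\le2\omega\ip{z-z'}{u}$. Hence
\begin{equation}\label{eq:prox}
\|w(z)-w(z')\|\le2\|z-z'\|,\qquad\|w(z)-w(z')\|_Q\le\sqrt\omega\,\|z-z'\| .
\end{equation}
Finally, $\dist(z,\CN)$ is the $L^2(\Omega)$ distance from the piecewise constant function $Az$ to $\CN$, and it is $\infty$ if $\CN=\emptyset$.

\subsection{Convergence of ADMM}
\begin{theorem}\label{thm:main}
Fix the images, $\alpha>0$, $\beta\ge0$, and $\delta>0$. There are constants $\rho_*$ and $C$, independent of $h$, with the following property. Let $\rho_*\le\rho_0\le\rho_1\le\cdots$, let $z^0,y^0$ be arbitrary, and put $\CK=\{k\ge1:\dist(z^k,\CN)<\delta\}$. Then the iterates \eqref{eq:admm} are bounded, and for every $N$
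\begin{equation}\label{eq:main}
\sum_{k=1}^N\Big(\frac{\|G(z^k)\|^2}{\rho_k}+\|b^{k+1}-z^k\|^2\Big)\le C\Big(1+\|y^0\|^2+\sum_{k\in\CK,\ k\le N}\frac1{\rho_k^2}\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\rho_k\equiv\rho$ and $\CK$ is finite, in particular if $\CN=\emptyset$, then every limit point is stationary for $\CL_\rho$. If the images are also semialgebraic, the whole sequence converges.
\item[(ii)] If $\rho_k\equiv\rho$, then
\[
\frac1N\sum_{k=1}^N\|G(z^k)\|^2\le \frac{C\rho(1+\|y^0\|^2)}N+\frac C\rho ,
\]
and the last term is absent if $\CN=\emptyset$.
\item[(iii)] If $\beta=0$, $\sum\rho_k^{-1}=\infty$, and $\sum\rho_k^{-2}<\infty$, then every limit point is stationary, whatever $\CN$ is.
\item[(iv)] The conclusions of (i) also hold, with no condition on $\CK$, for every constant $\rho\ge\max\{32\omega,4(\omega L^2)^{1/3}\}$. This bound is $O(h^{-4/3})$.
\end{enumerate}
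\end{theorem}

Part (iv) is a by-product of our treatment of coarse meshes, and its exponent is not claimed to be optimal. The theorem rests on three properties of an approximate multiplier map.

\begin{theorem}\label{thm:prop}
There are constants $K$ and $\rho_*$, independent of $h$, and on each mesh a map $Y$ from face functions to face functions, such that the following hold.
\begin{description}
\item[(P1)] $\|Y(z)\|\le K$ and $\|Y(z)-Y(z')\|+\|Y(z)-Y(z')\|_Q\le K\|z-z'\|$ for all $z,z'$.
\item[(P2)] $\|Qw(z)-Y(z)\|\le K\|z-w(z)\|+K\mathbf 1_{\{\dist(z,\CN)<\delta\}}$ for all $z$.
\item[(P3)] For nondecreasing $\rho_k\ge\rho_*$ and $k\ge1$, the numbers
\[
V_k=\frac{e(z^k)}{2\omega}+\frac{\|y^k-Y(z^k)\|^2}{2\rho_k^2}
\]
satisfy
\[
V_{k+1}\le V_k-\frac{\|b^{k+1}-z^k\|^2}{16}-\frac{\|G(z^k)\|^2}{8\omega\rho_k}+\frac{10K^2}{\rho_k^2}\mathbf 1_{\{k\in\CK\}} .
\]
\end{description}
\end{theorem}

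The map $Y$ appears only in the analysis. We construct it in a series of lemmas. The first one removes the box constraint and bounds the multiplier.

\begin{lemma}\label{lem:H2}
If $\xi'\in\partial J(w)$, there is $\xi\in\partial J_0(w)$ with $\|\xi\|\le\|\xi'\|$. Every solution of \eqref{eq:EL} satisfies
\[
\|Qw\|+\|\Delta p\|+\|D^\top\sigma\|\le C(1+\|w\|+\|\xi\|).
\]
\end{lemma}
\begin{proof}
Write $\xi'=\xi+n$ with $\xi$ as in \eqref{eq:EL} and $n$ normal to $\Sigma$ at $w$. Suppose $n_i>0$, so that $w_i=\sqrt3$. In the adjacent cells $Aw>1$, and the image terms vanish. There $\ell_t=0$, and $\sigma=\alpha p+\mu$ has the sign of $p$. Since $w_i$ is a maximum of $w$, we get $(D^\top\sigma)_i\ge0$ and $(Qw)_i\ge0$. Thus $0\le\xi_i\le\xi_i'$. The case $n_i<0$ is symmetric.

Next, test \eqref{eq:EL} with $Qw$. Monotonicity gives $\ip{\Delta\mu}{\Delta p}\ge0$. We have $\Delta[(\ell_t,\ell_p)(x,Uw)]=H\Delta Uw+O(1)$, where $H$ is an average of Hessians satisfying \eqref{eq:garding}. Young's inequality yields
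\[
\|Qw\|^2+\tfrac{\alpha}4\|p\|_Q^2\le C(1+\|w\|_Q^2)+\|\xi\|\|Qw\| .
\]
Since $\|w\|_Q^2\le\|w\|\|Qw\|$, this bounds $Qw$ and $\Delta p$. Then \eqref{eq:EL} bounds $D^\top\sigma$.
\end{proof}

The next estimate will keep the Jacobians away from zero. Put $M=\max\|\CI_\pm\|_\infty$ and $\lambda_0=2M^2/(\alpha+2M^2)$.

\begin{lemma}\label{lem:sep}
There is $C_I$, depending only on the images, such that every solution of \eqref{eq:EL} and every $\lambda\in[\lambda_0,1)$ satisfy
\[
\|p\|_\infty\le\lambda+\frac{C_I(1+\|\xi\|_\infty)}{\sqrt{\alpha(\alpha+\psi''(\lambda))}}\,\big|\{|p|>\lambda\}\big|^{1/3}.
\]
\end{lemma}
\begin{proof}
In this proof, constants depend only on the images. Let $c=\alpha+\psi''(\lambda)$, $s\in[\lambda,1)$, and $q=(p-s)_+$. We claim that in each column
\begin{equation}\label{eq:edge}
(\sigma_{i+1}-\sigma_i)(q_{i+1}-q_i)\ge c|q_{i+1}-q_i|^2-Ch|q_{i+1}-q_i|,\qquad 0\le i\le m .
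\end{equation}
With the arguments of the images omitted,
\[
\ell_p=\alpha p+(\CI_++\CI_-)\big(\CI_+(1+p)-\CI_-(1-p)\big).
\]
For fixed $(x,t)$, the graph $p\mapsto\ell_p+\partial\psi(p)$ is monotone and has slope at least $c$ on $[s,1]$. Between consecutive cells, $x$ and $Aw$ change by at most $h$. This proves \eqref{eq:edge} for $0<i<m$. Nonnegativity of the images gives $\ell_p(x,t,s)\ge\alpha s-2M^2(1-s)\ge0$. Hence $\sigma q\ge cq^2$ in every cell, which proves \eqref{eq:edge} for $i=0$ and $i=m$.

Test \eqref{eq:EL} with $D^\top q$. Use \eqref{eq:edge} and $\ip{Qp}{q}\ge\|q\|_Q^2$. The support of $D^\top q$ has measure at most $2\phi(s)$, where $\phi(s)=|\{p>s\}|$. With $B=C(1+\|\xi\|_\infty)$ we obtain
\[
c\|D^\top q\|^2+\|q\|_Q^2\le B\|D^\top q\|\,\phi(s)^{1/2}.
\]
The left side is therefore at most $B^2\phi(s)/c$. Since $c\ge\alpha$ and $q_0=0$, Sobolev's inequality gives, for $s'>s$,
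\[
(s'-s)\phi(s')^{1/6}\le\|q\|_6\le CB(\alpha c)^{-1/2}\phi(s)^{1/2}.
\]
For $s\ge1$ this is trivial. Apply \eqref{eq:stamp} with $\nu=1/2$. The same argument applies to $-p$, because $\ell_p(x,t,-s)\le0$.
\end{proof}

We set $\alpha_0=\max\{2M^2,8C_I\}$.

A point with a small residual in $L^2$ need not be smooth, so we replace it by a nearby point with a smooth residual. Let $S=\frac\alpha2D^\top D+Q$, and let $P$ be the spectral projector of $S$ for $[0,2\omega]$. The normalized eigenvectors of $S$ are products of discrete cosines and are bounded by $\sqrt8$. The eigenvalue with frequency $n\in\mathbb N_0^3$ is at least $\alpha|n|^2/2$, so the rank of $P$ is bounded independently of $h$. Also $Q$ commutes with $S$ and $Q\preceq S$. Consequently
\begin{equation}\label{eq:P}
\|Pu\|_\infty+\|\Delta^jPu\|\le C\|u\|\quad(j\le5),\qquad S+2\omega P-\omega I\succeq\tfrac14S+\tfrac\omega2I .
\end{equation}
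By \eqref{eq:garding} and \eqref{eq:P}, the problem
\[
T(w)=\argmin_b\big\{J_0(b)+\omega\|P(b-w)\|^2\big\}
\]
is strongly convex. Its solution $\tilde w=T(w)$ satisfies \eqref{eq:EL} with residual $\tilde\xi=2\omega P(w-\tilde w)$. We write $\tilde p,\tilde\mu,\tilde\sigma$ for the associated cell functions.

\begin{lemma}\label{lem:T}
We have $\|T(w)-T(w')\|_{H^1}\le C\|w-w'\|$. If $w$ solves \eqref{eq:EL}, then
\[
\|w-\tilde w\|_{H^1}+\|\tilde\xi\|_\infty\le C\|\xi\|,\qquad \ip{\mu-\tilde\mu}{p-\tilde p}\le C\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Subtract the equations for $w$ and $\tilde w$, and test with $u=w-\tilde w$. By \eqref{eq:garding},
\[
\ip{(S+2\omega P-\omega I)u}{u}+\ip{\mu-\tilde\mu}{Du}\le\ip{\xi}{u}.
\]
The second term is nonnegative, so \eqref{eq:P} gives both displayed bounds. For $u=T(w)-T(w')$, the same computation has the right side $2\omega\ip{P(w-w')}{u}$.
\end{proof}

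For $\varepsilon>0$ consider the set of nearly stationary points
\[
\CW=\{w\in\Sigma:\ \dist(0,\partial J_0(w))\le\varepsilon,\ \dist(w,\CN)\ge\delta/2\}.
\]

\begin{lemma}\label{lem:margin}
There are $\varepsilon,\theta,h_0\in(0,1)$ such that $\|DT(w)\|_\infty\le1-\theta$ for all $h\le h_0$ and $w\in\CW$.
\end{lemma}
\begin{proof}
For small $\varepsilon$, Lemma~\ref{lem:T} gives $\|\tilde\xi\|_\infty\le1$. We apply Lemma~\ref{lem:sep} to $\tilde w$. If $\beta>0$, then \eqref{eq:psi} gives $\|\tilde p\|_\infty\le\lambda+C(1-\lambda)^{3/2}$, which is less than one for a fixed $\lambda$ close to one. If $\alpha\ge\alpha_0$, the choice $\lambda=1/2$ gives $\|\tilde p\|_\infty\le3/4$.

Now let $\beta=0$ and $\alpha<\alpha_0$, and suppose that the claim fails. Then there are $h_n\to0$, $\varepsilon_n\to0$, and corresponding $w_n\in\CW$ with $\|\tilde p_n\|_\infty\to1$. By Lemma~\ref{lem:T}, $\|w_n-\tilde w_n\|\to0$ and $\|\tilde\xi_n\|_\infty\to0$. Lemma~\ref{lem:H2} and \eqref{eq:two} bound all first difference quotients of $\tilde w_n$ and $\tilde p_n$ in $L^2$. They also bound $\tilde\mu_n$, since $\|\tilde\sigma_n\|\le C\|D^\top\tilde\sigma_n\|$.

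Regard these grid functions as piecewise constant. By the Kolmogorov--Riesz theorem, a subsequence satisfies $A\tilde w_n\to b$ and $\tilde p_n\to\partial_1b$ strongly in $L^2$, for some $b\in H^1(\Omega)$. We may assume that $\Delta_j\tilde w_n\rightharpoonup\partial_jb$ for $j=2,3$ and that $\tilde\mu_n\rightharpoonup\mu$. The limit $b$ is feasible and has distance at least $\delta/2$ from $\CN$.

Test \eqref{eq:EL} with the samples of $\zeta\in C^\infty(\overline\Omega)$ and pass to the limit. This gives $\CJ'(b)\zeta+\int\mu\,\partial_1\zeta=0$, and by density the identity holds for all $\zeta\in H^1(\Omega)$. For every function $|q|\le1$, the inequality $\int\tilde\mu_n(q-\tilde p_n)\le0$ passes to the limit as well. Hence $b$ is stationary.

Since $b\notin\CN$, we can choose $\lambda$ with $\max\{\lambda_0,\|\partial_1b\|_\infty\}<\lambda<1$. Strong convergence implies $|\{|\tilde p_n|>\lambda\}|\to0$. Lemma~\ref{lem:sep} now gives $\limsup\|\tilde p_n\|_\infty\le\lambda$, a contradiction.
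\end{proof}

We fix these $\varepsilon,\theta,h_0$ and assume $h\le h_0$ in the next three lemmas. On $\{|p|\le1-\theta\}$, the function $a=(\ell_t,\ell_p+\psi')$ has bounded derivatives up to order five. For $w\in\CW$ and $Z=U\tilde w$, equation \eqref{eq:EL} becomes
\begin{equation}\label{eq:smooth}
U^\top a(x,Z)+Q\tilde w=\tilde\xi .
\end{equation}

\begin{lemma}\label{lem:holder}
For $w\in\CW$, the function $Z$ is bounded and H\"older continuous, with exponent and constants independent of $w$ and $h$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:H2} and Sobolev's inequality give $\|\Delta\tilde w\|_6\le C$. Since $|\tilde p|\le1$, the function $\tilde w$ is bounded in $C^{0,1/2}$. By \eqref{eq:two} it remains to prove H\"older continuity of the bounded function $\tilde\sigma$.

The mean value theorem gives $\alpha\Delta_j\tilde p=c_j\Delta_j\tilde\sigma-X_j$ for $j=2,3$, where $1/C\le c_j\le1$ and $|X_j|\le C(1+|A\Delta_j\tilde w|)$. Apply $D$ to \eqref{eq:EL}. With $c_1=1$, $X_1=A^\top\ell_t-\tilde\xi$, and $\Delta_1$ the forward quotient in $i$, we get
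\begin{equation}\label{eq:sigma}
\sum_{j=1}^3\Delta_j^\top(c_j\Delta_j\tilde\sigma)=\sum_{j=1}^3\Delta_j^\top X_j .
\end{equation}
Reflect about the planes $i=0$ and $i=m+1$, oddly for $\tilde\sigma,X_2,X_3$ and evenly for $X_1,c_j$. On these planes set $X_2=X_3=0$ and $c_j=1$. Then \eqref{eq:sigma} holds on a full lattice $h\mathbb Z^3$, and the $L^6$ norms of the $X_j$ on unit cubes are bounded.

We use the following Harnack inequality, a consequence of~\cite{De}. Let the edges of $\mathbb Z^3$ carry conductances in $[1/C,1]$. If a function is harmonic in a graph ball of radius $2R$, and nonnegative on that ball and its neighbors, then on the concentric ball of radius $R$ its maximum is at most $C'$ times its minimum. The constant $C'$ depends only on $C$.

Let $B_r$ be concentric graph balls of radius $r/h$, where $r\in h\mathbb N$ and $r\le1$. Let $\sigma_1$ solve \eqref{eq:sigma} in $B_{2r}$ and vanish outside. Testing with $q=(\pm\sigma_1-s)_+$ for $s\ge0$ gives
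\[
\|q\|_6\le C\sum_j\|\Delta_jq\|\le C|\{q>0\}|^{1/3}.
\]
So \eqref{eq:stamp} with $\nu=1/3$ yields $\|\sigma_1\|_\infty\le Cr^{1/2}$. The function $\tilde\sigma-\sigma_1$ is harmonic in $B_{2r}$. Apply the Harnack inequality to its differences from its maximum and minimum on $B_{3r}$. With a fixed $\vartheta<1$ this gives
\[
\osc_{B_r}\tilde\sigma\le\vartheta\osc_{B_{3r}}\tilde\sigma+Cr^{1/2}.
\]
Iterating this inequality proves the claim.
\end{proof}

\begin{lemma}\label{lem:reg}
For $w\in\CW$ we have $\|\Delta Z\|_\infty+\|\Delta^2Z\|_\infty\le C$.
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} For a scalar periodic grid function $u$, put $N_j=\|\Delta^ju\|_{10/j}$ and $N_0=\|u\|_\infty$. Let $1\le j\le4$ and $r=10/j$. Summation by parts and H\"older's inequality give
\[
N_j^r=\ip{\Delta^{j-1}u}{\Delta^\top(|\Delta^ju|^{r-2}\Delta^ju)}\le CN_{j-1}N_j^{r-2}N_{j+1}.
\]
Thus $N_j^2\le CN_{j-1}N_{j+1}$. This implies the Gagliardo--Nirenberg inequality $N_j\le CN_0^{1-j/5}N_5^{j/5}$.

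Let $Z_s$ arise from $Z$ by applying five times the moving average over $\lceil s/h\rceil$ points in the direction of $\Delta$. Then $\|\Delta^jZ_s\|_\infty\le Cs^{-j}$ and $\|\Delta^5Z_s\|\le\|\Delta^5Z\|$. By Lemma~\ref{lem:holder}, $\|Z-Z_s\|_\infty\to0$ as $s\to0$, uniformly in $w$ and $h$. Apply the interpolation inequality to the components of $Z-Z_s$. For every $\kappa>0$ we obtain $C_\kappa\ge1$ such that
\begin{equation}\label{eq:GN}
\|\Delta^jZ\|_{10/j}\le\big(\kappa\|\Delta^5Z\|+C_\kappa\big)^{j/5},\qquad1\le j\le4 .
\end{equation}

\emph{Step 2: an energy estimate.} The mean value theorem and the discrete product rule give
\[
\Delta^5[a(x,Z)]=H\Delta^5Z+E .
\]
Here $H$ is a shifted average of Hessians of $\ell+\psi$, so it is bounded and satisfies \eqref{eq:garding}. The remainder $|E|$ is at most $C$ times a finite sum of products of shifts of $|\Delta^{j_1}Z|,\dots,|\Delta^{j_l}Z|$, with $l\ge0$, $1\le j_i\le4$, and $\sum j_i\le5$. By H\"older's inequality and \eqref{eq:GN}, $\|E\|\le C(\kappa\|\Delta^5Z\|+C_\kappa)$.

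Apply $\Delta^5$ to \eqref{eq:smooth} and test with $\Delta^5\tilde w$. Using \eqref{eq:P}, we find
\[
\tfrac\alpha2\|\Delta^5\tilde p\|^2+\alpha\|\Delta^6\tilde w\|^2\le\omega\|\Delta^5\tilde w\|^2+\|E\|\|\Delta^5Z\|+C\|\Delta^5\tilde w\| .
\]
We have $\|\Delta^5Z\|^2\le\|\Delta^5\tilde p\|^2+\|\Delta^5\tilde w\|^2$ and $\|\Delta^5\tilde w\|\le\|\tilde w\|^{1/6}\|\Delta^6\tilde w\|^{5/6}$. Choosing $\kappa$ small therefore gives
\begin{equation}\label{eq:high}
\|\Delta^5\tilde p\|+\|\Delta^6\tilde w\|+\|\Delta^5[a(x,Z)]\|\le C .
\end{equation}
By Fourier expansion, the same bounds hold for mixed differences in $x_2,x_3$ of equal or lower order.

\emph{Step 3: pointwise bounds.} Face functions $u$ and cell functions $v$ satisfy
\[
\|u\|_\infty\le C\big(\|(I+Q)u\|+\|(I+Q)Du\|\big),\qquad\|v\|_\infty\le C\|(I+Q)D^\top v\| .
\]
Indeed, expand in Fourier modes in $x_2,x_3$, apply the one-dimensional embedding $H^1\subset L^\infty$ to each coefficient, and use Cauchy--Schwarz with $\sum_{n\in\mathbb Z^2}(1+|n|^2)^{-2}<\infty$.

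Since $D^\top\tilde\sigma=\tilde\xi-A^\top\ell_t-Q\tilde w$, these inequalities and \eqref{eq:high} bound $\Delta^j\tilde w$ and $\Delta^j\tilde\sigma$ in $L^\infty$ for $j\le2$. Now $\Delta\tilde\sigma=c\Delta\tilde p+O(1)$ with $c\ge\alpha$, which bounds $\Delta\tilde p$. Then $\Delta^2\tilde\sigma=c'\Delta^2\tilde p+O(1)$ with $c'\ge\alpha$, which bounds $\Delta^2\tilde p$.
\end{proof}

We can now show that $QT(w)$ depends regularly on $w$ and approximates the multiplier $Qw$. The Jacobian constraint may be active at $w$ itself.

\begin{lemma}\label{lem:mult}
For $w,w'\in\CW$ and $\xi\in\partial J_0(w)$,
\begin{align}
\|QT(w)-QT(w')\|+\|QT(w)-QT(w')\|_Q&\le C\|w-w'\|,\label{eq:lip}\\
\|Qw-QT(w)\|&\le C\|\xi\|.\label{eq:eb}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:smooth}, the difference $u=T(w)-T(w')$ solves
\[
U^\top HUu+Qu=2\omega P(w-w'-u).
\]
The averaged Hessian $H$ satisfies \eqref{eq:garding}. By Lemma~\ref{lem:reg}, $H$, $\Delta H$, and $\Delta^2H$ are bounded. For $j=1,2$, apply $\Delta^j$ and test with $\Delta^ju$:
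\[
\tfrac\alpha2\|D\Delta^ju\|^2+\|\Delta^ju\|_Q^2\le\omega\|\Delta^ju\|^2+C\|U\Delta^ju\|\sum_{i<j}\|U\Delta^iu\|+C\|w-w'\|\|\Delta^ju\| .
\]
We have $\|\Delta^ju\|\le C\|\Delta^{j-1}u\|_{H^1}$. Starting from Lemma~\ref{lem:T}, induction gives $\|\Delta^ju\|_{H^1}\le C\|w-w'\|$ for $j\le2$. This proves \eqref{eq:lip}.

For \eqref{eq:eb}, write $\psi=\psi_1+\psi_2$, where both terms are convex, $\psi_1$ is smooth on $\R$, and $\psi_2=0$ on $\{|p|\le1-\theta/2\}$. For $\beta=0$ take $\psi_1=0$. For $\beta>0$ multiply $\psi''$ by a cutoff with values in $[0,1]$ and integrate twice from zero.

Then $\tilde\mu=\psi_1'(\tilde p)$ and $\mu=\psi_1'(p)+\mu_2$ with $\mu_2\in\partial\psi_2(p)$. Where $\mu_2\ne0$, it has the sign of $p$, and $|p|\ge1-\theta/2$. Since $|\tilde p|\le1-\theta$, Lemma~\ref{lem:T} gives
\[
\tfrac\theta2\|\mu_2\|_1\le\ip{\mu_2}{p-\tilde p}\le\ip{\mu-\tilde\mu}{p-\tilde p}\le C\|\xi\|^2 .
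\]
Now let $u=w-\tilde w$. Monotonicity gives $\ip{\mu_2}{Qp}\ge0$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:mu2}
\ip{D^\top\mu_2}{Qu}\ge-\|\mu_2\|_1\|Q\tilde p\|_\infty\ge-C\|\xi\|^2 .
\end{equation}
Put $a_1=(\ell_t,\ell_p+\psi_1')$ and $E=a_1(x,Z+Uu)-a_1(x,Z)$. Subtracting the equations for $w$ and $\tilde w$ gives
\begin{equation}\label{eq:diff}
U^\top E+D^\top\mu_2+Qu=\xi-\tilde\xi .
\end{equation}
The derivative of $a_1(x,Z+V)-a_1(x,Z)$ with respect to $(x,Z)$ is $O(|V|)$ while both slopes lie in $[-1,1]$. Also $\Delta Z$ is bounded. Hence $\Delta E=H'U\Delta u+E'$, where $H'$ satisfies \eqref{eq:garding} and $\|E'\|\le C\|Uu\|$. By Young's inequality and Lemma~\ref{lem:T},
\[
\ip{\Delta E}{U\Delta u}\ge-C\big(\|\Delta u\|^2+\|Uu\|^2\big)\ge-C\|\xi\|^2 .
\]
Test \eqref{eq:diff} with $Qu$ and use this bound together with \eqref{eq:mu2}. We obtain $\|Qu\|^2\le C\|\xi\|^2+C\|\xi\|\|Qu\|$, which proves \eqref{eq:eb}.
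\end{proof}

The last lemma concerns one step of the iteration. It uses only weak convexity of $F$ and $Q\succeq0$.

\begin{lemma}\label{lem:descent}
Let $Y$ be any map with $\|Y(z)-Y(z')\|\le K_0\|z-z'\|$ and $\|Y(z)-Y(z')\|_Q\le K_1\|z-z'\|$, and define $V_k$ as in (P3). If $k\ge1$ and $\rho_{k+1}\ge\rho_k\ge\max\{32\omega,4K_0,(16K_1^2)^{1/3}\}$, then
\[
V_{k+1}-V_k\le-\frac{\|b^{k+1}-z^k\|^2}{16}-\frac\omega{\rho_k}\|z^k-w(z^k)\|^2+\frac5{\rho_k^2}\|Qw(z^k)-Y(z^k)\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\gamma=1/\rho_k$, $w=w(z^k)$, $u=z^k-w$, $s=z^{k+1}-z^k$, and $d=b^{k+1}-z^k$. The multiplier update gives $d=s+\gamma Qs$. With $R^2=\|s\|^2+\gamma^2\|Qs\|^2$ we have
\begin{equation}\label{eq:R}
R^2\le\|d\|^2=R^2+2\gamma\|s\|_Q^2\le2R^2 .
\end{equation}
The optimality conditions are $-Qz^k-\rho_kd\in\partial F(b^{k+1})$ and $2\omega u-Qw\in\partial F(w)$. Weak convexity yields $\ip{Qu+2\omega u+\rho_kd}{d+u}\le\omega\|d+u\|^2$, that is,
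\[
\ip{u+\gamma Qu}{d}+\gamma\|u\|_Q^2+\gamma\omega\|u\|^2+(1-\gamma\omega)\|d\|^2\le0 .
\]
Insert $d=s+\gamma Qs$. Use \eqref{eq:R} and $\|u\|_Q^2+2\ip{Qu}{s}+2\|s\|_Q^2\ge\frac12\|u\|_Q^2$ to obtain
\begin{equation}\label{eq:key}
\ip us+\gamma^2\ip{Qu}{Qs}\le-(1-2\gamma\omega)R^2-\gamma\omega\|u\|^2-\tfrac\gamma2\|u\|_Q^2 .
\end{equation}

Put $\eta=Qw-Y(z^k)$ and $v=Y(z^{k+1})-Y(z^k)$, so that $y^k-Y(z^k)=Qu+\eta$. Using $w$ as a competitor in $e(z^{k+1})$, and $\rho_{k+1}\ge\rho_k$, we get
\[
V_{k+1}-V_k\le\ip us+\tfrac12\|s\|^2+\gamma^2\ip{Qu+\eta}{Qs-v}+\tfrac{\gamma^2}2\|Qs-v\|^2 .
\]
Since $\gamma\|Qs-v\|\le\gamma\|Qs\|+\|s\|/4$, Young's inequality gives
\begin{align*}
\tfrac12\|s\|^2+\tfrac{\gamma^2}2\|Qs-v\|^2&\le\tfrac{21}{32}R^2,\\
\gamma^2\ip{\eta}{Qs-v}&\le\tfrac1{16}R^2+5\gamma^2\|\eta\|^2,\\
-\gamma^2\ip{Qu}{v}&\le\tfrac\gamma2\|u\|_Q^2+\tfrac12\gamma^3K_1^2\|s\|^2\le\tfrac\gamma2\|u\|_Q^2+\tfrac1{32}R^2 .
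\end{align*}
Add these to \eqref{eq:key}. As $2\gamma\omega\le1/16$, the coefficient of $R^2$ is at most $-3/16$. The claim follows from \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Let $h\le h_0$ and set $Y=QT$ on $\CW$. By \eqref{eq:lip}, this map is Lipschitz into the Hilbert space with norm $(\|\cdot\|^2+\|\cdot\|_Q^2)^{1/2}$. By Kirszbraun's theorem it extends to all face functions with the same constant. Compose the extension with the projection, in that norm, onto the closed convex hull of $QT(\CW)$. This set is uniformly bounded in $\|\cdot\|$ by Lemmas~\ref{lem:H2} and~\ref{lem:T}. If $\CW$ is empty, take $Y=0$. This proves (P1).

Given $z$, let $w=w(z)$. Lemma~\ref{lem:H2} provides $\xi\in\partial J_0(w)$ with $\|\xi\|\le2\omega\|z-w\|$. If $w\in\CW$, then \eqref{eq:eb} and (P1) give
\[
\|Qw-Y(z)\|\le\|Qw-QT(w)\|+\|Y(w)-Y(z)\|\le C\|z-w\| .
\]
If $w\notin\CW$, Lemma~\ref{lem:H2} gives $\|Qw-Y(z)\|\le C(1+\|z-w\|)$. If in addition $\dist(z,\CN)\ge\delta$, the definition of $\CW$ forces $\|z-w\|\ge\min\{\varepsilon/(2\omega),\delta/2\}$, and the constant term can be absorbed. This proves (P2).

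For the finitely many meshes with $h>h_0$, take $Y(z)=Qw(z)$. This map is bounded, and the left side of (P2) vanishes. By \eqref{eq:prox} it has the Lipschitz constants
\begin{equation}\label{eq:coarse}
K_0=\sqrt{\omega L},\qquad K_1=\sqrt\omega\,L .
\end{equation}
Thus a single $K\ge1$ serves for all meshes.

Set $\rho_*=32\omega+20K^2$, so that Lemma~\ref{lem:descent} applies. By (P2), its last term is at most
\[
10K^2\rho_k^{-2}\big(\|z^k-w(z^k)\|^2+\mathbf 1_{\{k\in\CK\}}\big).
\]
Since $10K^2/\rho_k\le\omega/2$, (P3) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $z^1+y^1/\rho_0=b^1+y^0/\rho_0$, with $b^1\in\Sigma$ and $\ip{z^1}{y^1}\ge0$. Hence $\|z^1\|^2+\|y^1\|^2/\rho_0^2\le C(1+\|y^0\|^2)$. Together with $e(z^1)\le J(0)+\omega\|z^1\|^2$ and (P1), this gives $V_1\le C(1+\|y^0\|^2)$. Since $V_k\ge0$, summing (P3) proves \eqref{eq:main}, and (ii) follows.

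For the rest of the proof the mesh and the run are fixed, and $C'$ may depend on both. For $k\ge1$,
\[
z^{k+1}=(Q+\rho_kI)^{-1}(Qz^k+\rho_kb^{k+1}).
\]
In an eigenbasis of $Q$, each coordinate of $z^{k+1}$ is a convex combination of those of $z^k$ and $b^{k+1}\in\Sigma$. So the iterates are bounded.

Put $n_k=\|G(z^k)\|$. In cases (i) and (iii) the right side of \eqref{eq:main} is bounded in $N$. Thus $b^{k+1}-z^k\to0$, and $b^k-z^k\to0$ by \eqref{eq:R}. Since $G$ is continuous and $y^k=Qz^k$, all limit points are stationary once $n_k\to0$. In case (i) this is immediate from \eqref{eq:main}.

In case (iii), let $\gamma_k=1/\rho_k$, let $f$ be the smooth part of $F$, and let $\Pi$ be the projection onto the feasible set. Then
\[
b^{k+1}=\Pi\big(z^k-\gamma_k(y^k+\nabla f(b^{k+1}))\big),\qquad b^k=\Pi b^k,\qquad b^k-z^k=\gamma_{k-1}(y^k-y^{k-1}).
\]
So $\|b^{k+1}-b^k\|$ and $\|z^{k+1}-z^k\|$ are at most $C'\gamma_{k-1}$. Since $G$ is Lipschitz,
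\[
|n_{k+1}^3-n_k^3|\le C'\gamma_{k-1}(n_k^2+\gamma_{k-1}^2).
\]
The right side is summable, because $\sum\gamma_{k-1}n_k^2\le\sum\gamma_kn_k^2+\gamma_0\sup n_k^2<\infty$. Hence $n_k$ converges. Its limit is zero because $\sum\gamma_k=\infty$.

For the second claim in (i) we use the standard finite-length argument~\cite{ABS}. For large $k$, the sequence $V_k$ decreases to a limit $V_\infty$, and (P2) gives $\|y^k-Y(z^k)\|\le C'n_k$. Thus $e(z^k)\to2\omega V_\infty$. The function $e$ is $C^1$ and semialgebraic. The \L ojasiewicz inequality~\cite{BDL}, applied near the compact set of limit points, provides $\nu\in[1/2,1)$ with $|e(z^k)-2\omega V_\infty|^\nu\le C'n_k$ for large $k$. Hence $(V_k-V_\infty)^\nu\le C'n_k$. By (P3), $n_k\|b^{k+1}-z^k\|\le C'(V_k-V_{k+1})$. Concavity now gives
\[
\|z^{k+1}-z^k\|\le\|b^{k+1}-z^k\|\le C'\big((V_k-V_\infty)^{1-\nu}-(V_{k+1}-V_\infty)^{1-\nu}\big).
\]
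If $V_k=V_\infty$, this holds directly by (P3). Summing shows that $z^k$ converges, and so do $b^k$ and $y^k$.

For (iv), take $Y(z)=Qw(z)$ on the given mesh. By \eqref{eq:coarse}, the stated bound on $\rho$ implies the hypothesis of Lemma~\ref{lem:descent}, whose error term now vanishes. The proof of (i) then applies unchanged.
\end{proof}

\subsection{Multilevel Strategy}
The multilevel scheme preferred in~\cite{MR} restarts ADMM with $y^0=0$ on each mesh. Suppose that all levels sample the same pair of images, that $\CN=\emptyset$, and that one value $\rho\ge\rho_*$ is used throughout. By \eqref{eq:main} and \eqref{eq:R},
\[
\min_{1\le k\le N}\Big(\|b^{k+1}-z^{k+1}\|^2+\rho^2\|z^{k+1}-z^k\|^2+\|G(z^k)\|^2\Big)\le\frac{C\rho^2}N .
\]
So on every level, the primal residual, the dual residual, and the stationarity measure are simultaneously at most $\epsilon$ within $\lceil C\rho^2\epsilon^{-2}\rceil$ iterations. The bound does not depend on the quality of the prolonged starting guess.

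\section{Summary And Conclusion}\label{sec:sum}
We replaced the lower bound of order $h^{-2}$ in the convergence theorem of Macdonald and Ruthotto by a constant, and we obtained an iteration bound that is uniform in the mesh. For smooth nonnegative images and exact subproblem solves, this covers the barrier formulation for all $\alpha,\beta>0$. It covers the hard constraint when $\alpha\ge\alpha_0$, or when every stationary point of the continuous problem has Jacobians bounded away from zero.

For the remaining hard-constrained problems, a constant mesh-independent $\rho$ gives a mean squared stationarity error of order $1/\rho$ in the long run, and suitably increasing parameters give stationary limit points. We have not determined whether a constant mesh-independent $\rho$ gives exact convergence there. The threshold $\rho_*$ comes from regularity estimates, and we do not give a numerical value for it.

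\begin{thebibliography}{99}\footnotesize
\bibitem{AS} F.~Atenas and M.~Solodov, \emph{Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity}, arXiv:2611.35197, 2026.
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.
\bibitem{BS} \.I.~Bayram and I.~W. Selesnick, \emph{The Douglas--Rachford algorithm for weakly convex penalties}, arXiv:1511.03920, 2015.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis, \emph{The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim., 17 (2007), pp.~1205--1223.
\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011), pp.~1--122.
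\bibitem{BrS} H.~Brezis and G.~Stampacchia, \emph{Sur la r\'egularit\'e de la solution d'in\'equations elliptiques}, Bull. Soc. Math. France, 96 (1968), pp.~153--180.
\bibitem{CF} H.~Chang and J.~M. Fitzpatrick, \emph{A technique for accurate magnetic resonance imaging in the presence of field inhomogeneities}, IEEE Trans. Med. Imaging, 11 (1992), pp.~319--329.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim., 29 (2019), pp.~207--239.
\bibitem{De} T.~Delmotte, \emph{Parabolic Harnack inequality and estimates of Markov chains on graphs}, Rev. Mat. Iberoam., 15 (1999), pp.~181--232.
\bibitem{JL} P.~Jiang and T.~Lu, \emph{Mesh-uniform linear convergence of a secant-based ADMM for convex splitting schemes of gradient flows}, arXiv:2611.38635, 2026.
\bibitem{JR} A.~Julian and L.~Ruthotto, \emph{PyHySCO: GPU-enabled susceptibility artifact distortion correction in seconds}, Front. Neurosci., 18 (2024).
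\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.
\bibitem{LP} G.~Li and T.~K. Pong, \emph{Global convergence of splitting methods for nonconvex composite optimization}, SIAM J. Optim., 25 (2015), pp.~2434--2460.
\bibitem{MR} J.~Macdonald and L.~Ruthotto, \emph{Efficient numerical optimization for susceptibility artifact correction of EPI-MRI}, arXiv:1607.00531, 2016.
\bibitem{MKLA} S.~Mei, C.~Ke, Y.~Lou, and M.~Ahn, \emph{ADMM and linearized ADMM for weakly convex minimization}, arXiv:2609.12167, 2026.
\bibitem{R12} L.~Ruthotto et al., \emph{Diffeomorphic susceptibility artifact correction of diffusion-weighted magnetic resonance images}, Phys. Med. Biol., 57 (2012), pp.~5715--5731.
\bibitem{TP} A.~Themelis and P.~Patrinos, \emph{Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results}, SIAM J. Optim., 30 (2020), pp.~149--181.
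\bibitem{WYZ} Y.~Wang, W.~Yin, and J.~Zeng, \emph{Global convergence of ADMM in nonconvex nonsmooth optimization}, J. Sci. Comput., 78 (2019), pp.~29--63.
\bibitem{ZYZ} J.~Zeng, W.~Yin, and D.-X. Zhou, \emph{Moreau envelope augmented Lagrangian method for nonconvex optimization with linear constraints}, arXiv:2101.08519, 2021.
\bibitem{ZL} J.~Zhang and Z.-Q. Luo, \emph{A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization}, SIAM J. Optim., 30 (2020), pp.~2272--2302.
\end{thebibliography}
\end{document}
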